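# Minimax α-Regret of the Contextual Combinatorial Bandit at Every Level of Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the contextual combinatorial bandit of Qin, Chen and Zhu, a learner plays sets of at most $k$ arms whose scores are linear in $d$-dimensional features. The reward is an unknown monotone Lipschitz function of the scores, accessible only through an $\alpha$-approximation oracle. Their algorithm C²UCB has $\alpha$-regret $\tilde O(d\sqrt n)$ after $n$ rounds.

We determine the optimal rate for polynomially many arms, long horizons and any fixed $\alpha<1$. With no additional assumption on the environment, it is $\tilde\Theta(\min\{d,\,d^{3/4}k^{1/8}\}\sqrt n)$. If the environment can consult only $b$ bits about past scores, $1\le b\le d$, it is
$$\tilde\Theta\big(\min\{b^{1/2},\,b^{1/4}k^{1/8}\}\sqrt{dn}\big).$$
The first term of the minimum is attained in polynomial time with one oracle call per round. This saves a factor $\sqrt d$ over C²UCB when the environment does not read the scores.

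## 1 Introduction

A recommender system shows a set of items, collects a rating for each, and is judged on the set as a whole. Qin, Chen and Zhu [18] modelled this task with linear item scores and a nonlinear set reward. Since such rewards are often hard to maximize, their learner passes score estimates to an approximation oracle and plays the answer. Their main theorem bounds the $\alpha$-regret by $\tilde O(d\sqrt n)$, where $\tilde O$ hides logarithmic factors, including logarithms of the number of arms.

One factor $\sqrt d$ in this bound is the cost of exploring $d$ directions. The other protects against arms that are correlated with the learner's estimation error. Such correlation arises when the environment reacts to past ratings. It also arises when the features are fixed in advance, because the oracle sees the learner's estimates and decides which arms are observed.

We show how much protection is needed. Our contributions are as follows.

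(i) If the environment reads at most $b$ bits about the scores, a polynomial-time algorithm with one oracle call per round has $\alpha$-regret $\tilde O(\sqrt{bdn}+d\sqrt k)$.

(ii) For $k<b^2$, a second algorithm has $\alpha$-regret $\tilde O(b^{1/4}k^{1/8}\sqrt{dn}+d^2\sqrt k)$. With $b=d$ this holds in every environment, so $d$ becomes $d^{3/4}k^{1/8}$ in the full setting of [18]. This algorithm makes $\tilde O(d)$ oracle calls per round and does not run in polynomial time.

(iii) The better of the two leading terms is optimal up to logarithms, for every $b$ and every $k\ge2$. In particular the factor $k^{1/8}$ is necessary.

## 2 Related Work

The analysis in [18] needs a regularization parameter of at least $k$, so its bound is $\tilde O(C\sqrt{d(d+k)n})$ for Lipschitz constant $C$. Oetomo et al. [16] corrected a determinant identity in that analysis. Takemura et al. [21] obtained $\tilde O(d\sqrt{kn}+dk)$ for rewards that are 1-Lipschitz in the $\ell_1$ norm, a case covered here by $C=\sqrt k$. Their matching lower bound uses $k2^d$ arms. The bounds of Liu et al. [13] for triggered arms are also linear in $d$. For additive rewards, Qin and Zhang [17] obtain $\tilde O(\sqrt{kmdn})$, which grows polynomially with the number $m$ of arms.

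More is known when a single arm is played and the reward is its score. For features fixed in advance, elimination methods give $\tilde O(\sqrt{dn})$ [3, 7, 12]. Elimination compares the candidate actions, which a black-box approximation oracle does not let us do. Under fully adaptive designs, Lattimore [11] showed in continuous time that the confidence intervals of [1] cannot be shortened in general.

The closest work is that of Jin [10]. For single plays and fully adaptive features, he proved that the minimax regret is $\tilde\Theta(d^{3/4}\sqrt n)$ when $m\ge d$ is polynomial and $n\ge d^2$. We borrow two of his ideas. One is to treat short lists of perceptron-like *repairs* as experts, which makes his algorithm exponential-time as well. The other is to plant, among decoys, an arm aligned with the learner's error. His algorithm ranks the experts by unbiased estimates of their rewards. We have no such estimates, and instead test the experts against their own median. The dependence on $b$ and $k$ needs further arguments in both bounds.

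Our analysis of adaptivity builds on holdout checking and description-length arguments from adaptive data analysis [5, 9, 20], which we apply along a chain of holdouts. We also use the method of mixtures [1], the linear estimator of [8], an exploration distribution built greedily as in [2], and a quadratic influence function in the style of Catoni [6].

## 3 Contextual Combinatorial Bandit

There are $n$ rounds and $m$ arms. In round $t$ the environment shows features $\mathbf x_t(1),\dots,\mathbf x_t(m)$ in the unit ball of $\mathbb R^d$, and a family $\mathcal S_t$ of *super arms*, which are subsets of $[m]$ of size at most $k\le m$. The learner plays $S_t\in\mathcal S_t$. Its feedback consists of the scores
$$r_t(i)=r_t^*(i)+\epsilon_t(i)\quad(i\in S_t),\qquad r_t^*(i)=\theta_*^T\mathbf x_t(i)\in[0,1].$$
Here $\|\theta_*\|_2\le B$ for a known $B\ge1$. Conditionally on everything that precedes it, the noise satisfies
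$$\mathbb E\exp\Big(\sum_{i\in S_t}a_i\epsilon_t(i)\Big)\le e^{\|\mathbf a\|_2^2/2}\quad\text{for all }\mathbf a.\tag{3.1}$$
This holds when the scores lie in $[0,1]$ and the noise terms, listed arm by arm, are martingale differences. That is the condition under which [18] can invoke [1].

For $\mathbf r\in[0,1]^m$, let $f_{\mathbf r}(S)$ be the expected reward of $S$ when the expected scores are $\mathbf r$. It may also depend on the round and the features. Write $\|\mathbf y\|_S^2=\sum_{i\in S}y(i)^2$. We keep the two assumptions of [18].

**Monotonicity.** If $\mathbf r\le\mathbf r'$ coordinatewise, then $f_{\mathbf r}(S)\le f_{\mathbf r'}(S)$.

**Lipschitz continuity.** $|f_{\mathbf r}(S)-f_{\mathbf r'}(S)|\le C\|\mathbf r-\mathbf r'\|_S$.

The learner does not know $f$. It can query an oracle, which returns $\mathcal O(\mathbf r)\in\mathcal S_t$ with $f_{\mathbf r}(\mathcal O(\mathbf r))\ge\alpha\max_{S\in\mathcal S_t}f_{\mathbf r}(S)$, where $0<\alpha\le1$. The $\alpha$-regret of round $t$ is
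$$\mathrm{Reg}^\alpha_t=\alpha\max_{S\in\mathcal S_t}f_{\mathbf r_t^*}(S)-f_{\mathbf r_t^*}(S_t).$$

**Adaptivity.** The environment chooses the features, the families $\mathcal S_t$, the rewards, the oracle's answers and the law from which each noise vector is drawn. For an integer $1\le b<d$, it has *adaptivity $b$* if these choices depend only on:

- $\theta_*$ and a private random seed;
- the learner's queries and plays so far;
- the answers to at most $b$ yes/no questions about past scores, chosen and timed using the same information.

An environment fixed in advance has adaptivity 1, however its oracle behaves as a function of the queries. By convention, *adaptivity $d$* means no restriction at all. Section 5 shows that $d$ questions already produce the worst case.

## 4 Algorithms and α-Regret Analysis

Fix $\delta\in(0,1)$ and a parameter $s\in[1,b]$. Put
$$J=2+\lceil\log_3d\rceil,\quad L=\log(256\,dmnB^2/\delta),\quad\beta=3\sqrt{sL},\quad\lambda=B^{-2}.$$
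Let clip denote coordinatewise truncation to $[0,1]$, and let $\|\mathbf x\|_{\mathbf M}^2=\mathbf x^T\mathbf M\mathbf x$.

The data are divided into *folds* $1,\dots,J$. Fold $j$ keeps $\mathbf V_j=\lambda\mathbf I+\sum\mathbf x\mathbf x^T$ and $\mathbf y_j=\sum r\mathbf x$, summed over the observations filed in it. Only fold 1 is used directly. *Link* $j$ learns to imitate the difference between the estimates of folds $j+1$ and $j$, and changes only when it is visibly wrong. Each link will need about a third as many changes as the previous one, so the last fold remains almost hidden from the oracle. Write $\mathbf H_j=\mathbf V_j^{-1}+\mathbf V_{j+1}^{-1}$ for $j<J$, and $\mathbf H_J=\mathbf V_J^{-1}$.

**Algorithm 1: Chained C²UCB.** Start with empty folds and $\mathbf u_1=\dots=\mathbf u_{J-1}=\mathbf 0$. In round $t$:

1. For $i=1,\dots,m$ in turn, with $\mathbf x=\mathbf x_t(i)$:
   - Compute $\bar r_j=\mathbf x^T\mathbf V_j^{-1}\mathbf y_j$ for $j\in[J]$.
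   - For each $j<J$, while $|\bar r_{j+1}-\bar r_j-\mathbf x^T\mathbf H_j\mathbf u_j|>2\beta\|\mathbf x\|_{\mathbf H_j}$, make the *repair* $\mathbf u_j\leftarrow\mathbf u_j\pm\beta\mathbf x/\|\mathbf x\|_{\mathbf H_j}$. The sign is that of the residual inside the absolute value.
   - Record $\tilde r_t(i)=\bar r_1+\sum_{j<J}\mathbf x^T\mathbf H_j\mathbf u_j$ and $\omega_t(i)=4\beta\sum_{j\in[J]}\|\mathbf x\|_{\mathbf V_j^{-1}}$.
2. Play $S_t=\mathcal O(\mathrm{clip}(\tilde{\mathbf r}_t+\boldsymbol\omega_t))$.
3. File the round in the first fold $j\in[J]$ that maximizes $\sum_{i\in S_t}\|\mathbf x_t(i)\|^2_{\mathbf V_j^{-1}}$.

Each repair moves the residual towards zero by $\beta\|\mathbf x\|_{\mathbf H_j}$, so the loops terminate. The *log* of a link is the list of triples $(t,i,\pm)$ of its repairs.

For the analysis we add a *virtual* link $J$. It starts from $\mathbf u_J=\mathbf 0$ and follows the same rule with $\bar r_{J+1}=r_t^*(i)$. Let $r^\dagger_t(i)=\mathrm{clip}(\tilde r_t(i)+\mathbf x^T\mathbf H_J\mathbf u_J)$, recorded after its repairs for arm $i$. The residuals of the $J$ links telescope, so always
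$$|r_t^\dagger(i)-r_t^*(i)|\le2\beta\sum_{j\in[J]}\|\mathbf x\|_{\mathbf H_j}\le\omega_t(i).\tag{4.1}$$

For $s=b$, the virtual link will make no repairs with high probability. For smaller $s$ it makes a few, and the second algorithm guesses them. Let $M=\lfloor b/(2s)\rfloor$, and let $\mathcal E$ be the set of lists of at most $M$ triples. Expert $e\in\mathcal E$ runs link $J$ by making its listed repairs, skipping those with $\mathbf x=\mathbf 0$. This produces a prediction $\mathbf r_e\in[0,1]^m$ in place of $\mathbf r^\dagger_t$.

To aggregate the predictions, define for $\mathbf h\ge\mathbf 0$
$$\psi_{\mathbf h}(\mathbf y)=\max_i\big(|y(i)|-h(i)\big)_+=\max_{\|\mathbf v\|_1\le1}\big\{\langle\mathbf v,\mathbf y\rangle-\langle|\mathbf v|,\mathbf h\rangle\big\}.$$
This function is convex, and its subgradients are the maximizers $\mathbf v$. Given weights $p_e>0$, let the *median* $\mathbf z$ minimize $\sum_ep_e\psi_{\mathbf h}(\mathbf r_e-\mathbf z)$ over $\mathbb R^m$. Clipping does not increase the objective, so we take $\mathbf z\in[0,1]^m$. First-order optimality provides *witnesses* $\mathbf v_e$ with
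$$\|\mathbf v_e\|_1\le1,\qquad\sum_ep_e\mathbf v_e=\mathbf 0,\qquad\langle\mathbf v_e,\mathbf r_e-\mathbf z\rangle=\psi_{\mathbf h}(\mathbf r_e-\mathbf z)+\langle|\mathbf v_e|,\mathbf h\rangle.\tag{4.2}$$

**Algorithm 2: Audited C²UCB.** Add an empty fold 0. Set $\eta=\sqrt{s/(dn)}\le1$ and $p_e=1$ for all $e$. In round $t$:

1. Run step 1 of Algorithm 1 and compute all $\mathbf r_e$. Let $\theta^\circ$ be the projection of $\mathbf V_0^{-1}\mathbf y_0$, in the norm $\|\cdot\|_{\mathbf V_0}$, onto $\{\theta:\|\theta\|_2\le B,\ \theta^T\mathbf x_t(i)\in[0,1]\text{ for all }i\}$. Set $\boldsymbol\Sigma_1=(\eta/B)^2\mathbf I$.
2. For $l=1,2,\dots$, until the numbers $\pi_l$ sum to 1:
   - Set $q_l(i)=1+\|\mathbf x_t(i)\|^2_{\boldsymbol\Sigma_l^{-1}}$ and $\mathbf h_l=\boldsymbol\omega_t+32\eta\mathbf q_l$. Compute the median $\mathbf z_l$ and witnesses $\mathbf v_{e,l}$ for $\mathbf h_l$.
   - Query $S^l=\mathcal O(\mathrm{clip}(\mathbf z_l+\mathbf h_l+\boldsymbol\omega_t))$.
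   - If $\sum_{i\in S^l}\|\mathbf x_t(i)\|^2_{\mathbf V_0^{-1}}>1/(9dL)$, play $S^l$, file the round in fold 0, and end the round. We call this a *warm-up* round, and all other rounds *regular*.
   - Set $T_l=\sum_{i\in S^l}\|\mathbf x_t(i)\|^2_{\boldsymbol\Sigma_l^{-1}}$ and $\pi_l=\min\{1/T_l,\,1-\sum_{l'<l}\pi_{l'}\}$.
   - Set $\boldsymbol\Sigma_{l+1}=\boldsymbol\Sigma_l+\pi_l\sum_{i\in S^l}\mathbf x_t(i)\mathbf x_t(i)^T$.
3. Let $\boldsymbol\Sigma$ be the last matrix computed. Draw $l_t\sim\pi$ and then a fair coin $\chi\in\{0,1\}$. Play $S_t=S^{l_t}$. If $\chi=0$, file the round as in Algorithm 1.
4. Compute $\tilde\theta=\theta^\circ+2\chi\boldsymbol\Sigma^{-1}\sum_{i\in S_t}\mathbf x_t(i)\big(r_t(i)-\mathbf x_t(i)^T\theta^\circ\big)$. For each $e$, set
$$G_e=\sum_{l,i}\pi_lv_{e,l}(i)\big(\mathbf x_t(i)^T\tilde\theta-z_l(i)\big),\qquad Q_e=\sum_l\pi_l\langle|\mathbf v_{e,l}|,\mathbf q_l\rangle,$$
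and multiply $p_e$ by $1+\eta G_e+\eta^2G_e^2-8\eta^2Q_e$.

The left side of the last identity in (4.2) is at most 1, so $32\eta Q_e\le1$. Hence $8\eta^2Q_e\le1/4$, and every multiplier is at least $1/2$.

**Theorem 4.1** (α-regret of Algorithms 1 and 2). *There is an absolute constant $c$ such that, in every environment of adaptivity $b\in[d]$, each of the following holds with probability at least $1-\delta$.*

*(a) Algorithm 1 with $s=b$ satisfies*
$$\sum_{t=1}^n\mathrm{Reg}_t^\alpha\le cC\Big(J^{3/2}L\sqrt{bdn}+JLd\sqrt k\Big).$$

*(b) If $k<b^2$, Algorithm 2 with $s=b^{1/2}k^{1/4}$ makes at most $2dL$ oracle calls per round and satisfies*
$$\sum_{t=1}^n\mathrm{Reg}_t^\alpha\le cC\Big(J^{3/2}L\,b^{1/4}k^{1/8}\sqrt{dn}+L^2d^2\sqrt k\Big).$$

On the same event, Algorithm 1 uses $O(nJ(md^2+d^3))$ arithmetic operations in addition to its $n$ oracle calls.

### 4.1 Proof of Theorem 4.1

Put $\delta'=\delta/(8d)$. We use throughout that $\log(1/\delta')\le L$, and that $\log\det(\mathbf V_j/\lambda)\le d\log(1+nkB^2)\le dL$ for every fold. Let $F_j$ be the total number of repairs of link $j$, with $F_{J+1}=0$.

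We first view each link as a perceptron acting on the noise. For fold $j$, let $\mathbf A_j$ be the matrix whose first $d$ rows form $\sqrt\lambda\mathbf I$, followed by one row for each pair $(t,i)$. That row is $\mathbf x_t(i)^T$ once the observation has been filed in fold $j$, and zero otherwise. Let $\boldsymbol\epsilon^j$ hold the noise of the filed observations in the corresponding coordinates, and zero elsewhere. Then $\mathbf V_j=\mathbf A_j^T\mathbf A_j$, and
$$\bar r_j-\theta_*^T\mathbf x=\langle\mathbf A_j\mathbf V_j^{-1}\mathbf x,\boldsymbol\epsilon^j\rangle-\lambda\mathbf x^T\mathbf V_j^{-1}\theta_*,\qquad|\lambda\mathbf x^T\mathbf V_j^{-1}\theta_*|\le\|\mathbf x\|_{\mathbf V_j^{-1}}.$$

Fix a link $j$. Put $\mathbf A=\mathrm{diag}(\mathbf A_j,\mathbf A_{j+1})$, $\mathbf V=\mathbf A^T\mathbf A$ and $\boldsymbol\epsilon=(\boldsymbol\epsilon^j,\boldsymbol\epsilon^{j+1})$. To an arm $\mathbf x\ne\mathbf 0$ associate the unit vector
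$$\mathbf g=\mathbf A\mathbf V^{-1}(-\mathbf x,\mathbf x)/\|\mathbf x\|_{\mathbf H_j}.$$
For $j=J$, omit all second components. Let $\mathbf c$ be the sum of the vectors $\pm\beta\mathbf g$ over the repairs so far.

Since $\mathbf c$ vanishes on rows not yet filled, $\mathbf A^T\mathbf c=(-\mathbf u_j,\mathbf u_j)$ at all times. The residual divided by $\|\mathbf x\|_{\mathbf H_j}$ therefore differs from $\langle\boldsymbol\epsilon-\mathbf c,\mathbf g\rangle$ by at most $\sqrt2\le\beta$. So at a repair, $\pm\langle\boldsymbol\epsilon-\mathbf c,\mathbf g\rangle\ge\beta$, and the potential
$$\Psi(\mathbf c)=\langle\boldsymbol\epsilon,\mathbf c\rangle-\tfrac12\|\mathbf c\|_2^2$$
increases by at least $\beta^2/2$. Filing data does not change it. At the end of the run,
$$\beta^2F_j/2\le\Psi(\mathbf c).\tag{4.3}$$

The first lemma is the mixture argument of [1], extended to allow repairs. A similar count of repairs appears in [10].

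**Lemma 4.1.** *In every environment, with probability at least $1-(J+1)\delta'$, we have $F_j\le d/(2s)$ for all $j\in[J]$, and Algorithm 2 has $\|\theta^\circ-\theta_*\|_{\mathbf V_0}\le3\sqrt{dL}$ in all rounds.*

*Proof.* Fix a link, let $D$ be the number of columns of $\mathbf A$, and define
$$Z=\Big(\frac\lambda{2\pi}\Big)^{D/2}\int_{\mathbb R^D}e^{\Psi(\mathbf c+\mathbf A\phi)}\,d\phi=\frac{\exp\big(\Psi(\mathbf c)+\frac12\|\mathbf A^T(\boldsymbol\epsilon-\mathbf c)\|^2_{\mathbf V^{-1}}\big)}{\det(\mathbf V/\lambda)^{1/2}}.$$
Initially $Z=1$. A repair translates $\mathbf c$ within the range of $\mathbf A$, so it leaves $Z$ unchanged. The destination of a round is determined before its noise is drawn. By (3.1), filing it multiplies the integrand by a factor of conditional mean at most 1. Thus $Z$ is a supermartingale.

With probability at least $1-\delta'$ its final value is at most $1/\delta'$, and then $\Psi(\mathbf c)\le(d+1)L$. By (4.3), $F_j\le2(d+1)/(9s)\le d/(2s)$.

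For fold 0, use the same process with $\mathbf A=\mathbf A_0$ and $\mathbf c=\mathbf 0$. By Ville's maximal inequality, with probability at least $1-\delta'$ we have $\|\mathbf A_0^T\boldsymbol\epsilon^0\|^2_{\mathbf V_0^{-1}}\le(d+2)L$ at all times. Hence $\|\mathbf V_0^{-1}\mathbf y_0-\theta_*\|_{\mathbf V_0}\le\sqrt{(d+2)L}+1\le3\sqrt{dL}$. Projection onto a closed convex set containing $\theta_*$ does not increase this distance. ∎

The next lemma replaces $d$ by $b$ at the end of the chain.

**Lemma 4.2.** *Outside a further event of probability at most $(J-1)\delta'$, both algorithms have $F_J\le b/(2s)$.*

*Proof.* For $b=d$ this is Lemma 4.1, so let $b<d$. Generate the noise of round $t$ from an independent seed $U_{t,j}$, where $j$ is the fold that receives the round. Use $j=0$ for rounds not filed in folds $1,\dots,J$. This does not change the law of the process. We may assume that the environment's strategy is defined, and satisfies (3.1), on all conceivable histories.

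Fix $j\in\{2,\dots,J\}$, a string in $\{0,1\}^b$, and lists of triples $e_{j-1},e_j,e_{j+1}$, the last being empty if $j=J$. Define a *replay* that uses the same random seeds as the real run, with two changes. The environment's questions are answered from the string. Links $j-1,j,j+1$ make their listed repairs (skipping zero arms) and perform no tests.

Because $j\ge2$, the replay never reads a score from fold $j$ or $j+1$. Condition on all randomness except the seeds of these two folds. The replay's features, queries, plays, fold assignments and noise laws are then fixed, and so is the final vector $\mathbf c$ of link $j$. The noise vectors filed in the two folds are independent and satisfy (3.1). Therefore $\mathbb Ee^{\Psi(\mathbf c)}\le1$ in every replay.

Give each string weight $2^{-b}$, and each list $e$ weight $\frac12(4mn)^{-|e|}$. There are $(2mn)^\ell$ lists of length $\ell$, so the product weights of all replays sum to at most 1. Apply Markov's inequality to the weighted sum of the variables $e^{\Psi(\mathbf c)}$. With probability at least $1-\delta'$, all replays satisfy
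$$\Psi(\mathbf c)\le b\log2+\log(8/\delta')+(|e_{j-1}|+|e_j|+|e_{j+1}|)\log(4mn).$$
The real run coincides with the replay indexed by its own answers, padded to length $b$, and its own logs. Since $\log(8/\delta')+\log(4mn)\le L$, (4.3) gives
$$\beta^2F_j/2\le L(F_{j-1}+F_j+F_{j+1})+b\log2$$
when $F_j\ge1$. The inequality is trivial when $F_j=0$.

Take a union bound over $j$ and put $\kappa=b/\beta^2$. As $\beta^2\ge9L$,
$$7F_j\le2F_{j-1}+2F_{j+1}+13\kappa\qquad(2\le j\le J).$$
If $F_{j+1}\le F_j/3+3\kappa$, this yields $\frac{19}3F_j\le2F_{j-1}+19\kappa$, and so $F_j\le F_{j-1}/3+3\kappa$. Since $F_{J+1}=0$, backward induction gives the latter bound for all $j\ge2$. Consequently
$$F_J\le3^{1-J}F_1+\tfrac92\kappa\le\tfrac13+\tfrac92\kappa .$$
As $F_J$ is an integer, it follows that $F_J\le7\kappa\le b/(2s)$. ∎

In a regular round of Algorithm 2, put $\Delta_l=\psi_{\mathbf h_l}(\mathbf r^\dagger_t-\mathbf z_l)$. The audit keeps these violations small in total.

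**Lemma 4.3.** *Outside a further event of probability at most $2\delta'$,*
$$\sum_{t\ \mathrm{regular}}\ \sum_l\pi_l\Delta_l\le2(M+1)L/\eta .$$

*Proof.* Stop all processes below just before the first round in which $\|\theta^\circ-\theta_*\|_{\mathbf V_0}>3\sqrt{dL}$. On the event of Lemma 4.1 there is no such round. Let $\mathbb E_t$ denote expectation conditional on everything up to the end of step 2 of a regular round. By the warm-up test, every set $S^l$ of that round satisfies
$$\sum_{i\in S^l}\big(\mathbf x_t(i)^T(\theta_*-\theta^\circ)\big)^2\le1.\tag{4.4}$$

*Moments.* Fix $\mathbf x=\mathbf x_t(i)$. We have $\mathbb E_t\tilde\theta=\theta_*-(\eta/B)^2\boldsymbol\Sigma^{-1}(\theta_*-\theta^\circ)$. Since $\boldsymbol\Sigma\succeq\boldsymbol\Sigma_l\succeq(\eta/B)^2\mathbf I$, for every $l$
$$|\mathbb E_t\mathbf x^T\tilde\theta-r_t^*(i)|\le2\eta\|\mathbf x\|_{\boldsymbol\Sigma^{-1}}\le\eta q_l(i).\tag{4.5}$$
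Let $\mathbf a_l=(\mathbf x^T\boldsymbol\Sigma^{-1}\mathbf x_t(i'))_{i'\in S^l}$, so that $\sum_l\pi_l\|\mathbf a_l\|_2^2\le\|\mathbf x\|^2_{\boldsymbol\Sigma^{-1}}$. By (3.1) the noise has mean zero and covariance at most $\mathbf I$. Together with (4.4), this gives
$$\mathbb E_t\big(\mathbf x^T(\tilde\theta-\theta^\circ)\big)^2\le4\sum_l\pi_l\|\mathbf a_l\|_2^2\le4\|\mathbf x\|^2_{\boldsymbol\Sigma^{-1}}.$$
As $|\mathbf x^T\theta^\circ-z_l(i)|\le1$, we get $\mathbb E_t(\mathbf x^T\tilde\theta-z_l(i))^2\le8q_l(i)$. The numbers $\pi_l|v_{e,l}(i)|$ sum to at most 1, so Cauchy–Schwarz gives
$$\mathbb E_tG_e^2\le8Q_e.\tag{4.6}$$

*Two supermartingales.* By (4.2), $\sum_ep_eG_e=0$. With (4.6), this shows that $\sum_ep_e$ is a supermartingale.

Next write $y=\eta G_e$ and $\gamma=8\eta^2Q_e\le1/4$. Since $1+y+y^2\ge3/4$, the multiplier of $p_e$ is at least $(1+y+y^2)(1-4\gamma/3)\ge(1+y+y^2)e^{-2\gamma}$. Also $(1+y+y^2)^{-1}\le1-y+y^2$. So the reciprocal of the multiplier has conditional mean at most $\exp(3\gamma-\eta\mathbb E_tG_e)$. Hence
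$$N_e=p_e^{-1}\exp\sum_t\big(\eta\mathbb E_tG_e-24\eta^2Q_e\big)$$
is a supermartingale, the sum running over the regular rounds so far.

With probability at least $1-2\delta'$, the final values of $\sum_ep_e$ and $\sum_eN_e$ are both at most $|\mathcal E|/\delta'$. Since $|\mathcal E|\le(2mn+1)^M$, bounding the product $p_eN_e$ gives, simultaneously for all $e$,
$$\sum_t\big(\mathbb E_tG_e-24\eta Q_e\big)\le2(M+1)L/\eta.\tag{4.7}$$

*The correct expert.* By Lemma 4.2, the log of the virtual link is some $e\in\mathcal E$. For this expert $\mathbf r_e=\mathbf r_t^\dagger$ in every round. By (4.5), (4.1) and (4.2), its terms in (4.7) satisfy
$$\mathbb E_tG_e\ge\sum_l\pi_l\big(\langle\mathbf v_{e,l},\mathbf r_e-\mathbf z_l\rangle-\langle|\mathbf v_{e,l}|,\boldsymbol\omega_t\rangle\big)-\eta Q_e=\sum_l\pi_l\Delta_l+31\eta Q_e .$$
Substituting in (4.7) proves the lemma. ∎

The last lemma collects three determinant bounds. Let $W_t=\max_{j\in[J]}\sum_{i\in S_t}\|\mathbf x_t(i)\|^2_{\mathbf V_j^{-1}}$, evaluated before round $t$ is filed.

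**Lemma 4.4.** *The sum of $\min\{1,W_t\}$ over the rounds filed in folds $1,\dots,J$ is at most $2JdL$. Algorithm 2 has at most $18d^2L^2$ warm-up rounds. In each round it makes at most $2dL$ queries, and $\sum_l\pi_lT_l\le2dL$.*

*Proof.* For $\mathbf V\succ0$ and $\mathbf P\succeq0$ we have $\det(\mathbf V+\mathbf P)\ge\det(\mathbf V)(1+\mathrm{tr}(\mathbf V^{-1}\mathbf P))$. Also $\min\{1,y\}\le2\log(1+y)$ for $y\ge0$. The log-determinant of each fold grows by at most $dL$, which proves the first two claims.

Every pass through step 2 except the last has $\pi_lT_l=1$, and so at least doubles $\det\boldsymbol\Sigma_l$. Since $\boldsymbol\Sigma_l\preceq\boldsymbol\Sigma_1+k\mathbf I$, there are at most $1+d\log_2(1+kdnB^2)\le2dL$ passes. Finally, $\pi_lT_l\le1$ for every $l$. ∎

*Proof.* (Theorem 4.1) Let $S=\mathcal O(\hat{\mathbf r})$ for some $\hat{\mathbf r}\in[0,1]^m$, and let $S^*$ be optimal for $\mathbf r_t^*$. The two assumptions on $f$ imply $f_{\mathbf r}(S')-f_{\mathbf r'}(S')\le C\|(\mathbf r-\mathbf r')_+\|_{S'}$ for every $S'$. Since $f_{\hat{\mathbf r}}(S)\ge\alpha f_{\hat{\mathbf r}}(S^*)$,
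$$\alpha f_{\mathbf r_t^*}(S^*)-f_{\mathbf r_t^*}(S)\le C\|(\mathbf r_t^*-\hat{\mathbf r})_+\|_{S^*}+C\|(\hat{\mathbf r}-\mathbf r_t^*)_+\|_S\le2C\sqrt k.\tag{4.8}$$

Next, $\|\boldsymbol\omega_t\|_{S_t}\le4\beta J\sqrt{W_t}$. Consider any set of rounds on which $\sum_t\min\{1,W_t\}\le\Gamma$. Separating the rounds with $W_t>1$ and applying Cauchy–Schwarz to the rest gives
$$\sum_t\min\{\sqrt k,\|\boldsymbol\omega_t\|_{S_t}\}\le\Gamma\sqrt k+12J\sqrt{sLn\Gamma}.\tag{4.9}$$

*(a)* With $s=b$, Lemma 4.2 gives $F_J=0$. By the telescoping bound behind (4.1), $|\tilde{\mathbf r}_t-\mathbf r_t^*|\le\boldsymbol\omega_t$. So the query satisfies $\mathbf r_t^*\le\hat{\mathbf r}\le\mathbf r_t^*+2\boldsymbol\omega_t$, and (4.8) gives $\mathrm{Reg}_t^\alpha\le2C\min\{\sqrt k,\|\boldsymbol\omega_t\|_{S_t}\}$. Apply (4.9) with $\Gamma=2JdL$.

*(b)* By (4.8) and Lemma 4.4, the warm-up rounds cost at most $36Cd^2L^2\sqrt k$.

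In a regular round, (4.1) gives $|\mathbf r_t^*-\mathbf z_l|\le\mathbf h_l+\boldsymbol\omega_t+\Delta_l$ coordinatewise. The $l$-th query therefore satisfies
$$-\Delta_l\le\hat{\mathbf r}-\mathbf r_t^*\le4\boldsymbol\omega_t+64\eta\mathbf q_l+\Delta_l .$$
Since $\|\mathbf q_l\|_{S^l}\le\sqrt k+T_l$, (4.8) yields $\mathrm{Reg}_t^\alpha\le4C\min\{\sqrt k,\|\boldsymbol\omega_t\|_{S_t}\}+CY_t$, where
$$Y_t=\min\big\{2\sqrt k,\ 2\sqrt k\,\Delta_{l_t}+64\eta(\sqrt k+T_{l_t})\big\}.$$

For adapted variables $X_t\in[0,1]$ with conditional means $\mu_t$, each of the inequalities
$$\sum X_t\le2\sum\mu_t+L,\qquad\sum\mu_t\le2\Big(\sum X_t+L\Big)$$
fails with probability at most $\delta'$. This follows from Markov's inequality and the bounds $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$.

Apply the second inequality to $(1-\chi)\min\{1,W_t\}$, conditioning just before the coin is tossed. By Lemma 4.4, (4.9) then holds on the regular rounds with $\Gamma=12JdL$.

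Finally, we have $\sqrt k<b\le d$, $M+1\le2b/s$ and $b\sqrt k=s^2$. Lemmas 4.3 and 4.4 give
$$\sum_t\mathbb E_tY_t\le\frac{8sL}{\eta}+192\,\eta ndL=200L\sqrt{sdn}.$$
The first inequality, applied to $Y_t/(2\sqrt k)$, gives $\sum_tY_t\le400L\sqrt{sdn}+2L\sqrt k$. Adding the contributions proves (b). The total failure probability is at most $(2J+4)\delta'\le\delta$, since $J\le d+1$. ∎

## 5 Lower Bound on the α-Regret

Put $s_*=\min\{b,\,b^{1/2}k^{1/4}\}$.

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $0<\alpha<1$, $d\ge3$, $k\ge2$, $b\in[d]$, $n\ge d^2$ and $m\ge dk+2/\alpha$. For every learner, with any number of oracle calls, there is an environment of adaptivity $b$, with $B=1$ and conditionally independent Bernoulli scores, in which*
$$\mathbb E\sum_{t=1}^n\mathrm{Reg}_t^\alpha\ge c\,\alpha C\sqrt{s_*dn/\log d}.$$

Take $\delta=1/n$ in Theorem 4.1 and use (4.8) on the failure event. For fixed $\alpha<1$, $n\ge d^3k$ and $m$ at most polynomial in $n$, the two theorems show that the minimax expected $\alpha$-regret is $\tilde\Theta(C\sqrt{s_*dn})$.

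The dependence on $k$ comes from an asymmetry. Overestimating an arm by $\tau$ costs about $\tau$, whereas overlooking it can cost $\tau\sqrt k$. So the environment needs to plant a good arm in only a $1/\sqrt k$ fraction of the phases, and its $b$ bits last longer.

### 5.1 Proof of Theorem 5.1

We use Marton's inequality [14]: every law $\nu$ on $\{\pm1\}^w$ has a coupling with the uniform law whose expected Hamming distance is at most $\sqrt{w\,\mathrm{KL}(\nu\|\mathrm{unif})/2}$.

By scaling, let $C=1$. It suffices to bound the regret on average over a random environment.

**Hiding the optimum.** Let $v=2n\sqrt k/(\alpha(1-\alpha))$. There are $\lceil2/\alpha\rceil$ *tag* arms with zero features, of which a uniformly random one is *correct*. Both constructions below have the following properties.

- A *tagged* super arm contains one tag, and has reward 0 unless that tag is correct.
- The optimal value is at least $v$. Neither it nor anything the learner observes depends on which tag is correct.
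- Untagged super arms have $\alpha$-regret in $[0,\sqrt k]$.

A tagged play thus has conditional expected $\alpha$-regret at least $\alpha v/2\ge n\sqrt k$. Switching permanently to untagged super arms at the first such play cannot increase the expected regret. So we may assume that the learner makes no tagged plays. Unused arms have zero features and belong to no super arm.

**Small $s_*$.** Put $c_0=1/100$ and $w=\lfloor c_0s_*\rfloor$. If $w<128\log(10d)$, it suffices to prove a bound $\Omega(\alpha\sqrt{dn})$.

Consider $d-1$ Bernoulli arms of mean $1/2$, with one random arm $i^*$ raised to $1/2+\varepsilon$. For a suitable $\varepsilon\le1/4$, every learner has expected regret $\Omega(\sqrt{dn})$ on this problem [4, proof of Theorem 5.1]. Realize it with features $(\mathbf e_i+\mathbf e_d)/\sqrt2$ and $\theta_*=\sqrt2(\mathbf e_d/2+\varepsilon\mathbf e_{i^*})$. Give $\{i\}$ the reward $\alpha(v+r(i))$, and give $i$ together with the correct tag the reward $v+r(i)$. The oracle returns the best singleton. The $\alpha$-regret is then $\alpha$ times the ordinary regret.

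From now on assume $w\ge128\log(10d)$.

**Features.** Let $K=w\lfloor(d-1)/w\rfloor\ge d/2$, and split the first $K$ coordinates into blocks of size $w$. Put
$$\Lambda=10\log d,\qquad a=c_0\sqrt{d/(n\Lambda)},\qquad\tau=a\sqrt w/4 .$$
Draw $\xi$ uniformly from $\{\pm1\}^K$. The parameter $\theta_*$ equals $\sqrt2a\xi$ on the first $K$ coordinates, $1/\sqrt2$ on the last, and 0 elsewhere.

There are $K$ *types*, $w$ for each block. Type $i$ has a block $A(i)$, a sign vector $\sigma_i\in\{\pm1\}^w$, and a *bundle* of $k-1$ arms. The common feature vector of these arms is $\sigma_i/\sqrt{2w}$ on $A(i)$, $1/\sqrt2$ on the last coordinate, and 0 elsewhere. Their expected score is
$$\tfrac12+a\rho_i,\qquad\rho_i=\langle\sigma_i,\xi_{A(i)}\rangle/\sqrt w .$$
Since $n\ge d^2$, we have $\|\theta_*\|_2\le1$, and these scores lie in $[1/4,3/4]$. One further *idle* arm has feature vector $(t/n)\mathbf e_d$.

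**Phases.** There are $w$ phases of $\lfloor n/w\rfloor$ rounds. Leftover rounds continue the last phase and contribute nonnegative regret. Independently and in advance, each phase is declared *live* with probability $p=1/(2\sqrt k)$ and receives a uniformly random type $I$. The first $\lfloor b/w\rfloor$ live phases are *planted*. At the start of each phase, all sign vectors are drawn afresh, uniformly and independently, except for $\sigma_I$ in a planted phase.

To define that vector, let $\mathcal H$ consist of the learner's random seed and the following data from earlier phases: liveness, $I$, sign vectors, plays, scores, and $\xi_{A(I)}$ if the phase was planted. The oracle below depends only on the query, so its answers carry no information. Each factor in the likelihood of $\mathcal H$ involves at most one block. Hence the blocks of $\xi$ are independent given $\mathcal H$, with posterior laws $\nu_A$ that do not depend on the learner's seed.

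In a planted phase, draw $\sigma_I$ from its conditional law given $\xi_{A(I)}$ under Marton's coupling of $\nu_{A(I)}$ with the uniform law. This costs $w$ questions, so at most $b$ are asked in total. Given $\mathcal H$, liveness and $I$, the sign vectors are independent and uniform in every phase.

**Rewards.** Call a phase *hot* if it is live and $\rho_I\ge\sqrt w/2$. Let $\bar r_i$ be the average of $\mathbf r$ over bundle $i$, and let $\varphi(y)=\min\{(y-\frac12-\tau)_+,\tau\}$. Apart from bundles with an incorrect tag, the super arms and their rewards are as follows.

| Super arm | Phase not hot | Phase hot |
|---|---|---|
| idle arm alone | $\alpha v$ | $\alpha v$ |
| one bundle arm $j$ alone | $\alpha v-(\frac12+\tau-r(j))_+$ | $\alpha(v+\tau\sqrt{k-1})$ |
| bundle $i$ and the correct tag | $v$ | $v+\sqrt{k-1}\,\varphi(\bar r_i)$ |

These rewards are nonnegative, monotone and 1-Lipschitz. The idle arm encodes $t$, so they form a single function of the scores and features, fixed before play begins, as in [18].

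The oracle returns $\{j\}$ for the first bundle arm $j$ with $r(j)\ge\frac12+\tau$. If there is none, it returns the idle arm. We check that this is an $\alpha$-approximation.

- If the phase is not hot, the optimum is $v$ and the answer has value $\alpha v$.
- If the phase is hot and such a $j$ exists, the optimum is at most $v+\tau\sqrt{k-1}$.
- If the phase is hot and no such $j$ exists, all $\varphi(\bar r_i)$ vanish. The optimum is then $v$, because $\alpha(v+\tau\sqrt{k-1})\le v$.

At the true scores of a hot phase, $\varphi(\bar r_I)=\tau$. The idle arm then has $\alpha$-regret $\alpha\tau\sqrt{k-1}$, and bundle arms have $\alpha$-regret 0. In the other phases, the idle arm has $\alpha$-regret 0, and an arm of type $i$ has $\alpha$-regret $(\tau-a\rho_i)_+$.

**Live phases are usually hot.** A normalized sum $\rho$ of independent uniform signs satisfies $\mathbb Ee^{\rho^2/4}\le\sqrt2$. So for any collection of at most $d^2$ such sums,
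$$\mathbb E\max\rho^2\le4\log(\sqrt2d^2)\le\Lambda.\tag{5.1}$$

We bound the mutual information between $\xi$ and $\mathcal H$ by the chain rule. In each earlier phase, first reveal liveness, $I$ and any planted block, and then the sign vectors, plays and scores. The planted blocks contribute at most $pw^2\le c_0^2b/2$ in total. The sign vectors and plays add nothing, and neither do the scores of a planted type. Any other score adds at most $4a^2\Lambda$, by (5.1) and the inequality $\mathrm{KL}(\mathrm{Ber}(\frac12+y)\|\mathrm{Ber}(\frac12))\le4y^2$. Therefore
$$\mathbb E\sum_A\mathrm{KL}(\nu_A\|\mathrm{unif})\le c_0^2b/2+4na^2\Lambda\le5c_0^2d .$$

Condition on the current phase being live, an event independent of $\mathcal H$. By Markov's inequality, the phase fails to be planted with probability at most $pw/\lfloor b/w\rfloor\le c_0^2$. The block $A(I)$ is uniform among $K/w$ blocks. By Marton's and Jensen's inequalities, the Hamming distance between $\sigma_I$ and $\xi_{A(I)}$, counted only if the phase is planted, has mean at most $\sqrt5c_0w$. The phase is hot if this distance is at most $w/4$. Hence
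$$\Pr(\text{not hot}\mid\text{live})\le c_0^2+4\sqrt5c_0<0.1.\tag{5.2}$$

**Live phases are hard to detect.** Let $P_0$ and $P_1$ be the joint laws of $\mathcal H$ and the current phase's sign vectors, plays and scores, given that the phase is not live or live, respectively. Both give the same law to $(\mathcal H,\sigma)$.

Given $(\mathcal H,\sigma)$, the scores under $P_0$ are generated by $\xi\sim\prod_A\nu_A$. Under $P_1$ they are generated by $\xi^{(i)}$ for a uniform type $i$. Here $\xi^{(i)}$ is obtained from $\xi$ by redrawing block $A(i)$ from its conditional law given $\sigma_i$ under the coupling. If the planting budget is exhausted, $\xi^{(i)}=\xi$.

Let $\rho_j^{(i)}$ be the value of $\rho_j$ under $\xi^{(i)}$. Let $R$ be the largest of all $\rho_j^2$ and all $(\rho_j^{(i)})^2$ with $i\ne j$. The vector $\sigma_j$ is independent of $\xi$, and of $\xi^{(i)}$ for $i\ne j$. So $\mathbb ER\le\Lambda$ by (5.1). Only the $w$ types in the block of $j$ can change $\rho_j$, and the type $i=j$ changes it by at most $2\sqrt w$. Thus for every $j$,
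$$\sum_i\big(\rho_j-\rho_j^{(i)}\big)^2\le4w(1+R).$$
For means $y,y'\in[1/4,3/4]$ we have $\mathrm{KL}(\mathrm{Ber}(y)\|\mathrm{Ber}(y'))\le6(y-y')^2$. Apply joint convexity and the chain rule for KL divergence. In each resulting term the plays are those made under $\xi$, which do not depend on $i$. This gives
$$\mathrm{KL}(P_0\|P_1)\le\frac nw\cdot\frac{6a^2}K\cdot8w\Lambda\le96c_0^2 .$$
By Pinsker's inequality, the total variation distance between $P_0$ and $P_1$ is less than $0.1$.

**The regret.** Fix a round in a phase, and let $y$ be the $P_0$-probability that the learner plays the idle arm.

If the phase is not live, Hoeffding's inequality shows that $a\rho_i\le\tau/2$ for all $i$, except with probability $de^{-w/128}\le0.1$. So the learner loses at least $\tau/2$ with probability at least $0.9-y$.

If the phase is live, (5.2) and the total variation bound show that the learner plays the idle arm in a hot phase with probability at least $y-0.2$.

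Since $1-p\ge1/2$ and $p\sqrt{k-1}\ge1/4$,
$$\mathbb E\,\mathrm{Reg}_t^\alpha\ge\frac{\alpha\tau}4\big[(0.9-y)_++(y-0.2)_+\big]\ge\frac{\alpha\tau}6 .$$
The phases cover at least $n/2$ rounds, and $n\tau=\frac{c_0}4\sqrt{wdn/\Lambda}$ with $w\ge c_0s_*/2$. This proves the theorem. ∎

## 6 Application: Diversified Movie Set Recommendation

The application in [18] recommends $k$ movies per round, using the reward of [19]:
$$f_{\mathbf r}(S)=\sum_{i\in S}r(i)+\frac\mu2\log\det\Big(2\pi e\big(\mathbf X(S)^T\mathbf X(S)+\sigma^2\mathbf I\big)\Big).$$
Here the columns of $\mathbf X(S)$ are the features of the movies in $S$, and $\mu\ge0$ weights diversity. This reward is monotone in $\mathbf r$ and Lipschitz with $C=\sqrt k$. For $\sigma^2\ge1/(2\pi e)$ and $\mathbf r\ge\mathbf 0$, it is also monotone and submodular in $S$ [19]. Greedy selection is therefore a $(1-1/e)$-approximation oracle [15].

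Suppose first that the rating noise is drawn afresh in each round and that the catalogue does not react to ratings. It may still change over time, for example by dropping movies already shown. Then $b=1$, and Algorithm 1 has $(1-1/e)$-regret $\tilde O(\sqrt{dkn}+dk)$ with one greedy call per round. The bound of [21] is $\tilde O(d\sqrt{kn}+dk)$.

If the catalogue reacts to ratings in an arbitrary way and $k<d^2$, Algorithm 2 has $(1-1/e)$-regret $\tilde O(d^{3/4}k^{5/8}\sqrt n+d^2k)$. Its leading term is smaller than that of [21] by a factor $(d^2/k)^{1/8}$.

## 7 Conclusion

For polynomially many arms, long horizons and fixed $\alpha<1$, the minimax $\alpha$-regret of the contextual combinatorial bandit is $\tilde\Theta(C\min\{b^{1/2},b^{1/4}k^{1/8}\}\sqrt{dn})$. Up to logarithms, the rate $d\sqrt n$ is optimal only when the adaptivity is of order $d$ and $k$ is at least of order $d^2$.

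Several questions remain. Both algorithms need an upper bound on $b$, although $b=d$ is always valid. We do not know whether the rate of Algorithm 2 can be reached in polynomial time, or with one oracle call per round. Finally, our upper bounds hold for all $\alpha\le1$, but the lower bound uses $\alpha<1$ and a learner that cannot observe or evaluate the reward. The factor $k^{1/8}$ may be avoidable with an exact oracle or with access to reward values.
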